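\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FX}{\mathfrak{X}}
\newcommand{\gw}{\mathrm{gw}}
\newcommand{\one}{\mathbf{1}}
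\newcommand{\ee}{\mathbf{e}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Statistical Price of the Moment Sum-of-Squares Hierarchy for Gromov-Wasserstein}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Gromov-Wasserstein (GW) problem compares probability distributions on two different metric spaces. In many settings, the number of samples needed to estimate its value depends only on the simpler of the two spaces. Tran, Nguyen and Soh introduced a moment sum-of-squares (SOS) hierarchy of tractable relaxations of this problem, and bounded its sampling error in terms of the more complex space. We prove that this loss of adaptivity is real, at every level of the hierarchy and for every estimator.

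More precisely, fix any distortion exponents $p,q\ge1$ and any level. The minimax rate for estimating the relaxed value between a fixed four-point space and a space of covering dimension $d>2$ is $n^{-1/d}$, up to logarithmic factors. The GW value itself is estimated at rate $n^{-1/2}$. For $p=q=2$, a two-point space and a Euclidean ball, the GW value has the dimension-free rate $n^{-1/2}$, while no level has any dimension-free polynomial rate. Under a standard hardness assumption for random XOR equations, no polynomial-time lower bound on GW that is at least as tight as the first level improves on the exponent $1/d$. In the positive direction, for $p\ge2$ and bounded subsets of $\RR^d$, all levels converge simultaneously at rate $n^{-2/\max\{d,4\}}$, with a logarithmic factor when $d=4$.
\end{abstract}

\section{Introduction}

Optimal transport looks for the cheapest way of carrying one probability distribution onto another. It presupposes a cost between a source point and a target point, and no such cost is at hand when one compares two graphs, or two data sets with different features. The Gromov-Wasserstein (GW) problem \cite{Mem11,Stu23} uses only the distances within each space. Given metric measure spaces $\bbX=(\cX,d_\cX,\mu)$ and $\bbY=(\cY,d_\cY,\nu)$ and exponents $1\le p,q<\infty$, its value is
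\begin{equation}\label{eq:gw}
\gw(\bbX,\bbY):=\inf_{\pi\in\Pi(\mu,\nu)}\iint c(\zeta_1,\zeta_2)\,d\pi(\zeta_1)\,d\pi(\zeta_2),
\qquad c(\zeta_1,\zeta_2):=\big|d_\cX(x_1,x_2)^q-d_\cY(y_1,y_2)^q\big|^p .
\end{equation}
Here $\zeta_j=(x_j,y_j)$, and $\Pi(\mu,\nu)$ is the set of couplings. The GW distance is the $p$-th root of this value.

Anyone who applies \eqref{eq:gw} to data meets two difficulties. The optimization problem is not convex, and the measures are seen only through samples. Each difficulty has received a good answer. This paper asks whether the two answers are compatible.

\subsection{The Moment-SOS hierarchy and lower complexity adaptation}

The computational answer is semidefinite relaxation. Building on \cite{CNKS24,TNS25a}, Tran, Nguyen and Soh \cite{TNS25} define lower bounds
\[
\gw^{(1)}\le\gw^{(2)}\le\dots\le\gw
\]
for compact metric measure spaces. On finite spaces, each is the value of a semidefinite program of polynomial size. They show that these bounds converge to $\gw$ and induce pseudo-metrics, so each level is a candidate for a tractable replacement of the GW distance. They also show that each level can be estimated from $n$ samples, at a rate of essentially $n^{-1/d}$. Here $d$ is the \emph{larger} of the intrinsic dimensions of the two measures, and is taken to be at least $2p$.

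The statistical answer is \emph{lower complexity adaptation}. This was found for optimal transport in \cite{HSM24}, and for GW in \cite{ZGMS24,Pal26,LOW26a,LOW26b}. The sampling error of $\gw$ is governed by the \emph{smaller} dimension. Comparing complex data with a simple template is therefore statistically cheap.

For $\gw$, the dependence of early bounds on the larger dimension was an artifact of the triangle inequality. The bound in \cite{TNS25} also comes from the triangle inequality, and one might expect it to improve in the same way.

\subsection{Our contributions}

We show that it does not. The table lists minimax errors when $\bbX$ is a known finite space and $n$ samples are drawn from $\nu$. The level $r$ is arbitrary but fixed, and all spaces have diameter at most one.

\begin{center}
\small
\begin{tabular}{llll|l}
$\bbX$ & $\cY$ & exponents & $\gw$ & $\gw^{(r)}$\\ \hline
four points & covering dimension $d>2$ & all $p,q\ge1$ & $O(n^{-1/2})$ & $n^{-1/d}$ up to logarithms\\
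two points & Euclidean balls, all dimensions & $p=q=2$ & $O(n^{-1/2})$ & at least $(\log n)^{-O(1)}$\\
two points & ball in $\RR^d$, $d\ge700r$ & $p=q=2$ & $O(n^{-1/2})$ & between $n^{-320r/d}$ and $n^{-2/d}$
\end{tabular}
\end{center}

The first row determines the sample complexity of the hierarchy in terms of covering dimension, up to logarithms. The second row says that a relaxation can need exponentially more samples than the non-convex problem it relaxes. These lower bounds are unconditional, and they apply to estimators with unlimited computing time.

We then show that a different relaxation is unlikely to help. Take any functional that lies between $\gw^{(1)}$ and $\gw$ and is computable in polynomial time. If it improved on the exponent $1/d$ in the first row, then random XOR systems could be refuted with far fewer equations than is believed possible. Finally, we prove a positive result. For $p\ge2$ and measures on a ball in $\RR^d$, all levels converge simultaneously at rate $n^{-2/d}$ when $d>4$, and at the parametric rate when $d\le3$.

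The lower bounds come from a family of instances on which we can evaluate the hierarchy almost exactly. On these instances, GW amounts to maximizing an average of $N$ periodic functions of a vector $u\in\RR^k$, where $k$ is much smaller than $N$. We prove that each of the first $r$ levels replaces the maximum of the average by the \emph{average of the maxima}. The former is stable under sampling. The latter is the $\ell^1$ norm of $N$ unknown parameters, which $N$ samples do not suffice to estimate accurately.

\subsection{Notation and Outline}

All metric spaces are compact and have diameter at most one. We write $\cP(\cY)$ for the Borel probability measures on $\cY$, and $\hat\nu_n$ for the empirical measure of $n$ independent samples from $\nu$. We write $\gw(\mu,\nu)$ when the spaces are understood. The Euclidean norm is $|\cdot|$, and $B^d\subset\RR^d$ is the closed ball of \emph{diameter} one centred at the origin. We put $[N]:=\{1,\dots,N\}$ and $\varphi(s,t):=|s^q-t^q|^p$. On $[0,1]^2$, the function $\varphi$ is $pq$-Lipschitz in each variable. Unnumbered constants may change from line to line.

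Section \ref{sec:hier} recalls the hierarchy, and Section \ref{sec:main} states the results. Section \ref{sec:upper} proves the upper bounds. Sections \ref{sec:lattice} and \ref{sec:decouple} construct the hard instances and evaluate the hierarchy on them. Section \ref{sec:lower} proves the minimax lower bounds, and Section \ref{sec:beyond} treats general tractable relaxations.

\section{The Moment-SOS Hierarchy over Measures}\label{sec:hier}

We use the formulation of \cite[Section 4]{TNS25}. For an integer $r\ge1$, let $\Pi_r(\mu,\nu)$ be the set of laws $\bP$ of $(\zeta_1,\dots,\zeta_{2r})\in(\cX\times\cY)^{2r}$ with the following properties.
\begin{itemize}
\item[] (Sym) The law is invariant under permutations of $\zeta_1,\dots,\zeta_{2r}$.
\item[] (Mar) The point $x_1$ has law $\mu$ and is independent of $(\zeta_2,\dots,\zeta_{2r})$. The point $y_1$ has law $\nu$ and is independent of $(\zeta_2,\dots,\zeta_{2r})$.
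\item[] (PSD+) For $0\le t\le r$, and all bounded measurable $f$ and $g\ge0$,
\[
\int f(\zeta_1,\dots,\zeta_t)\,f(\zeta_{t+1},\dots,\zeta_{2t})\,g(\zeta_{2t+1},\dots,\zeta_{2r})\,d\bP\ \ge\ 0 .
\]
\end{itemize}
The $r$-th level of the hierarchy is
\[
\gw^{(r)}(\mu,\nu):=\inf_{\bP\in\Pi_r(\mu,\nu)}\int c(\zeta_1,\zeta_2)\,d\bP .
\]
It is convenient to put $\Pi_\infty(\mu,\nu):=\{\pi\otimes\pi:\pi\in\Pi(\mu,\nu)\}$, so that $\gw^{(\infty)}=\gw$. Levels are finite unless we say otherwise.

For feasible $\bP$ we write $\langle f,g\rangle_\bP:=\int f(\zeta_1)g(\zeta_2)\,d\bP$. This form is symmetric and positive semidefinite, and it is non-negative on pairs of non-negative functions. By (Mar), an argument that depends on $x$ alone, or on $y$ alone, may be replaced by its mean.

The next lemma extends the concentration and extension operations of \cite{TNS25} to arbitrary Markov kernels.

\begin{lemma}\label{lem:markov}
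Let $1\le r\le\infty$, let $\bP\in\Pi_r(\mu,\nu)$, and let $K$ be a Markov kernel that sends $\nu$ to $\nu'$. Applying $K$ independently to each $y_j$ produces an element of $\Pi_r(\mu,\nu')$. The same holds for kernels acting on $\cX$.
\end{lemma}

\begin{proof}
Product structure, (Sym) and (Mar) are clearly preserved. The integral in (PSD+) for the new law equals the integral for $\bP$ with $K^{\otimes t}f$ and $K^{\otimes(2r-2t)}g\ge0$ in place of $f$ and $g$.
\end{proof}

\section{Sample Complexity}\label{sec:main}

\begin{definition}[Minimax risk]
For a functional $T$ of metric measure spaces and a metric space $\cY$, put
\[
\cR_n(T;\cY):=\inf_{\widehat T}\ \sup_{\nu\in\cP(\cY)}\bbE\,\big|\widehat T(Y_1,\dots,Y_n)-T(\cY,d_\cY,\nu)\big| ,
\]
where the $Y_i$ are independent with law $\nu$. For a class of spaces, $\cR_n$ is the supremum over the class.
\end{definition}

Thus the estimator may know the whole space $\cY$. This strengthens the lower bounds. Our upper bounds are attained by the plug-in estimator, which needs only the distances between the samples.

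\begin{definition}[Covering dimension]
The class $\FX_d$ consists of the spaces that can be covered by at most $(2/\delta)^d$ closed balls of radius $\delta$, for every $\delta\in(0,1]$.
\end{definition}

We use two templates. The space $\bbX_2$ has two points $\sigma=+1,-1$ at distance one, with masses $2/3$ and $1/3$; we call this measure $\mu_2$. The space $\bbX_4$ consists of the pairs $(a,\sigma)\in\{\pm1\}^2$, with distance $\frac34\one[a\ne a']+\frac14\one[\sigma\ne\sigma']$. Under its measure, $a$ is uniform and independent of $\sigma\sim\mu_2$.

\medskip
{\bf Related work.} The strongest adaptation results for $\gw$ that we know are those of Leung, Okada and Wong \cite{LOW26b}. If $\cX$ lies in a Riemannian manifold and $\cY$ has polynomial covering numbers, their exponent depends only on $p$ and the dimension of the manifold. They prove lower bounds for the plug-in estimator, and Kato and Wang \cite{KW26} prove minimax bounds for $p=q=2$. All of these involve the smaller dimension. The rate $n^{-1/2}$ for $\gw$ below is an instance of this known phenomenon. We include a short proof because we need constants that are uniform in $\cY$. For the hierarchy, the only earlier rate we know is the upper bound of \cite{TNS25}.

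The closest work on relaxations is by Barak, Hardt, Holenstein and Steurer \cite{BHHS11}. They ask whether a relaxation of a constraint satisfaction problem keeps its value on a random sub-instance. They prove that a basic semidefinite program does, when its local consistency constraints are given some slack. They also give counterexamples for stronger programs, by observing that a sub-instance may be a random integrality gap instance. That observation is one of our starting points. Our setting differs in that the objective is a bounded Lipschitz kernel, the lower bounds hold for all estimators, and we seek the exact exponent.

We borrow two further ideas. The positivity proof in Section \ref{sec:lattice} is a continuous version of the argument of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} for XOR equations. Priors with matching moments are the standard tool for $\ell^1$ norms \cite{LNS99,CL11}, and were applied to Wasserstein distances in \cite{NR22}.

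\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $p,q\ge1$ and $d>2$. There is $C=C(p,q,d)$ such that, for all $r\ge1$ and $n\ge3$,
\[
\frac{n^{-1/d}}{C\,(r\log n)^{C}}\ \le\ \cR_n\big(\gw^{(r)}(\bbX_4,\cdot);\FX_d\big)\ \le\ Cn^{-1/d},
\qquad\text{while}\qquad
\cR_n\big(\gw(\bbX_4,\cdot);\FX_d\big)\le Cn^{-1/2}.
\]
\end{theorem}

The exponent therefore remains $1/d$ even when the level grows as $r=n^{o(1)}$. Since $t\mapsto t^p$ is Lipschitz on $[0,1]$, the lower bound also holds for the pseudo-metric $(\gw^{(r)})^{1/p}$. In particular, the exponent in \cite{TNS25} is optimal for $d>2p$, even when one space has four points.

\begin{theorem}\label{thm:euclid}
Let $p=q=2$, $r\ge1$ and $n\ge3$. There are an absolute constant $C$, and constants $C_d$ depending only on $d$, such that:
\begin{enumerate}
\item[(i)] for every $d$, $\ \cR_n(\gw(\bbX_2,\cdot);B^d)\le Cn^{-1/2}$;
\item[(ii)] if $d\ge Cr\log(rn)$, then $\cR_n(\gw^{(r)}(\bbX_2,\cdot);B^d)\ge C^{-1}(r\log n)^{-C}$;
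\item[(iii)] if $d\ge700r$, then $C_d^{-1}n^{-320r/d}\le\cR_n(\gw^{(r)}(\bbX_2,\cdot);B^d)\le C_d\,n^{-2/d}$.
\end{enumerate}
\end{theorem}

The numerical constants in (iii) are not optimized. The lower bounds in both theorems hold for every functional $T$ with $\gw^{(1)}\le T\le\gw^{(r)}$. Next is the positive result.

\begin{theorem}\label{thm:upper}
Let $e_n:=\bbE\sup_{1\le r\le\infty}|\gw^{(r)}(\hat\mu_n,\hat\nu_n)-\gw^{(r)}(\mu,\nu)|$, where $n\ge3$. With $C=C(p,q,d)$:
\begin{enumerate}
\item[(i)] if $p,q\ge1$, $d>2$ and $\cX,\cY\in\FX_d$, then $e_n\le Cn^{-1/d}$;
\item[(ii)] if $p\ge2$, $q\ge1$ and $\cX,\cY\subset B^d$, then $e_n$ is at most $Cn^{-1/2}$ for $d\le3$, at most $Cn^{-1/2}\log n$ for $d=4$, and at most $Cn^{-2/d}$ for $d\ge5$.
\end{enumerate}
If $\mu$ is known and only $\nu$ is sampled, the assumptions on $\cX$ can be dropped.
\end{theorem}

Part (i) is essentially the bound of \cite{TNS25}. Part (ii) doubles its exponent in high dimension.

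For the last result, a \emph{random $s$-XOR system} consists of $N$ equations $\langle v_i,\xi\rangle=b_i\pmod 2$ in $\xi\in\{0,1\}^k$. The $v_i$ are uniform among the $0/1$ vectors with $s$ ones, the $b_i$ are uniform bits, and all are independent. An algorithm \emph{$\varrho$-refutes} these systems if it always outputs an upper bound on the largest satisfiable fraction of equations, and its output is at most $\frac12+\varrho$ with probability tending to one as $k\to\infty$.

\begin{theorem}\label{thm:xor}
Let $p,q\ge1$ be rational and let $d>2$. Let $T$ be a functional of finite metric measure spaces with $\gw^{(1)}(\bbX_4,\cdot)\le T\le\gw(\bbX_4,\cdot)$. Assume that on rational inputs it can be computed to error $\delta$ in time polynomial in the input length and $1/\delta$. Suppose that its minimax risk over the finite members of $\FX_d$ is $O(n^{-\alpha})$ for some $\alpha>1/d$.

Then there is an integer $K$ such that, for every $s\ge3$ and $\varrho>0$, a randomized polynomial-time algorithm $\varrho$-refutes random $s$-XOR systems with $N=k^K$ equations.
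\end{theorem}

The point is that $K$ does not depend on $s$. Known polynomial-time algorithms need about $k^{s/2}$ equations \cite{AOW15}. That the exponent must grow with $s$ is a standard hardness assumption; see \cite{Dan16}.

\section{Upper Bounds}\label{sec:upper}

We first treat $\gw$ with a finite template. This gives the last bound in Theorem \ref{thm:main}, and Theorem \ref{thm:euclid}(i).

\begin{proposition}\label{prop:gw}
Let $\cX$ be finite. Then $\bbE|\gw(\mu,\hat\nu_n)-\gw(\mu,\nu)|\le Cn^{-1/2}$, with $C=C(|\cX|,p,q,d)$ if $\cY\in\FX_d$, and with $C=C(|\cX|,p)$ if $q=2$ and $\cY=B^d$.
\end{proposition}

\begin{proof}
Let $\cF$ be the symmetric convex hull of the functions $c(\zeta,\cdot)$ for $\zeta\in\cX\times\cY$, and $\one[x\in S]$ for $S\subset\cX$. For $F\in\cF$ put $F_*(y):=\min_xF(x,y)$, and let $\cD:=\sup_{F\in\cF}|\int F_*\,d(\nu'-\nu)|$.

Fix $\pi\in\Pi(\mu,\nu)$. Let $\pi'$ range over the compact convex set of measures with second marginal $\nu'$. By the minimax theorem,
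\[
\min_{\pi'}\sup_{F\in\cF}\int F\,d(\pi'-\pi)=\sup_{F\in\cF}\Big(\int F_*\,d\nu'-\int F\,d\pi\Big)\le\cD .
\]
The objective \eqref{eq:gw} at a minimizer $\pi'$ is within $2\cD$ of its value at $\pi$. The first marginal of $\pi'$ can be corrected to $\mu$ by changing $x$ on mass at most $\cD$. Since $0\le c\le1$, this costs at most another $2\cD$. By symmetry, $|\gw(\mu,\nu')-\gw(\mu,\nu)|\le4\cD$.

Now take $\nu'=\hat\nu_n$. We use symmetrization, the identity $2\min(a,b)=a+b-|a-b|$, the contraction inequality, and the invariance of Rademacher averages under convex hulls \cite{LT91}. With independent uniform signs $\epsilon_i$, they give
\[
\bbE\,\cD\le Cn^{-1/2}+C\,\bbE\sup_{y\in\cY}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,d_\cY(y,Y_i)^q\Big| .
\]
If $\cY\in\FX_d$, the functions $d_\cY(y,\cdot)^q$ have sup-norm covering numbers at most $(2q/\delta)^d$, and Dudley's integral bounds the last term by $Cn^{-1/2}$. In the Euclidean case with $q=2$, expand $|y-Y_i|^2$ and use $\bbE|\sum_i\epsilon_iY_i|\le\sqrt n$.
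\end{proof}

This proof replaces a coupling by another one with the same linear statistics. For the hierarchy we use Lemma \ref{lem:markov} instead. In the Euclidean case we choose a kernel that is close to a martingale.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to change one marginal at a time. Let $\Upsilon\in\Pi(\nu,\nu')$, and apply Lemma \ref{lem:markov} to the conditional law of $y'$ given $y$ under $\Upsilon$.

[Part (i)]: The objective changes by at most $2pq\int d_\cY\,d\Upsilon$. Hence
\[
|\gw^{(r)}(\mu,\nu')-\gw^{(r)}(\mu,\nu)|\le2pq\,W_1(\nu,\nu')\quad\text{for all }r .
\]
On $\FX_d$ with $d>2$ one has $\bbE\, W_1(\nu,\hat\nu_n)\le C_dn^{-1/d}$ \cite{BL14,WB19}.

[Part (ii)]: Put $A:=p^2q^2$. For $p\ge2$, direct differentiation gives $\partial_t\varphi\le pq\,t^{pq-1}\le pq\,t$ and
\[
\partial_t^2\varphi\le p(p-1)q^2+pq(q-1)t^{pq-2}\le A .
\]
So $\varphi(s,t)-At^2$ is concave and non-increasing in $t\in[0,1]$. Therefore $v\mapsto\varphi(s,|v|)-A|v|^2$ is concave on $\{|v|\le1\}$. Apply Jensen's inequality to $v=y_1'-y_2'$, conditionally on $(\zeta_1,\zeta_2)$. The points $y_1',y_2'$ are conditionally independent, and $\varphi$ is $A$-Lipschitz, so
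\[
\gw^{(r)}(\mu,\nu')\le\gw^{(r)}(\mu,\nu)+2A\,\cT,\qquad
\cT:=\inf_{\Upsilon}\ \bbE_\Upsilon\Big[\big|\bbE_\Upsilon[y'-y\mid y]\big|+|y'-y|^2\Big].
\]
This is a weak transport cost in the sense of \cite{GRST17}. Let $a$ range over the continuous vector fields on $B^d$ with $|a|\le1$, and put $c_a(y,y'):=\langle a(y),y'-y\rangle+|y'-y|^2$. The minimax theorem gives
\[
\cT=\inf_\Upsilon\sup_a\int c_a\,d\Upsilon=\sup_a\inf_\Upsilon\int c_a\,d\Upsilon .
\]
By Kantorovich duality, the inner infimum is $\int f_0\,d\nu+\int f\,d\nu'$, where $f(y')=\inf_y[c_a(y,y')-f_0(y)]$. Since $c_a(y,y)=0$, we have $f_0\le-f$. Also $f-|\cdot|^2$ is an infimum of affine functions with slopes of norm at most two. Thus
\[
\cT\le\sup_{f\in\cS}\Big|\int f\,d(\nu'-\nu)\Big|,
\]
where $\cS$ consists of the $f$ with $f(0)=0$ for which $f-|\cdot|^2$ is concave and $2$-Lipschitz. This bound is symmetric in $\nu,\nu'$ and does not involve $r$. By Bronshtein's theorem \cite[Corollary 2.7.10]{VW96}, the sup-norm entropy of $\cS$ at scale $\delta$ is $O(\delta^{-d/2})$. Dudley's integral now gives the three rates, as it does for quadratic optimal transport \cite{CRLVP20}.
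\end{proof}

\section{From Lattices to Local Measures}\label{sec:lattice}

In this section we consider $N$ congruences $\langle\omega_i,u\rangle\in b_i+4\ZZ$ for a vector $u\in\RR^k$. When $N$ is much larger than $k$, they usually have no common solution, even approximately. We construct local distributions that behave, at level $r$, as if they came from a random solution.

\begin{definition}
Vectors $\omega_1,\dots,\omega_N\in\RR^k$ of norm $\sqrt k$ are \emph{$(r,\eta)$-separated} if each is at distance at least $\eta\sqrt k$ from the span of any $12r$ or fewer of the others.
\end{definition}

\begin{lemma}\label{lem:frame}
Let $k\ge24r$, let $N$ be a multiple of $k$, and let $\eta\le\frac14N^{-26r/k}$. Then there are $(r,\eta)$-separated vectors with $\frac1N\sum_i\omega_i\omega_i^\top=I_k$.
\end{lemma}

\begin{proof}
Take $N/k$ independent uniformly random orthonormal bases, and multiply them by $\sqrt k$. Fix $i$ and a set $J\not\ni i$ of size $12r$. Given $(\omega_j)_{j\in J}$, the vector $\omega_i/\sqrt k$ is uniform on the unit sphere of a subspace $E$. This subspace contains $S:=\spn(\omega_j:j\in J)^\perp$, and $\dim S\ge k/2$.

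The bad event is that the projection of this vector to $S$ has norm less than $\eta$. The corresponding cone in the unit ball of $E$ lies in the product of the $\eta$-ball of $S$ and the unit ball of $E\cap S^\perp$. The product of the two unit balls lies in the ball of radius $\sqrt2$. Comparing volumes, the bad event has probability at most $\eta^{\dim S}2^{\dim E/2}\le(2\eta)^{k/2}$. There are at most $N^{13r}$ pairs $(i,J)$, and $N^{13r}(2\eta)^{k/2}<1$.
\end{proof}

\begin{proposition}\label{prop:local}
Let $\omega_1,\dots,\omega_N$ be $(r,\eta)$-separated and let $b\in\RR^N$. There are probability measures $\Lambda_A$ on $\prod_{i\in A}(b_i+4\ZZ)$, for $A\subset[N]$ with $|A|\le4r$, with the following properties. We denote the coordinates by $\ell_i$.
\begin{enumerate}
\item[(a)] If $A'\subset A$, then $\Lambda_{A'}$ is the marginal of $\Lambda_A$.
\item[(b)] For finitely many real $f_j\in L^2(\Lambda_{A_j})$ with $|A_j|\le2r$, one has $\sum_{j,l}\int f_jf_l\,d\Lambda_{A_j\cup A_l}\ge0$.
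\item[(c)] There is $v>0$ such that $\int\ell_i\ell_j\,d\Lambda_{\{i,j\}}=v\langle\omega_i,\omega_j\rangle$ for all $i,j$. Moreover $\int\ell_i^4\,d\Lambda_{\{i\}}\le C_0k^2\eta^{-4}$, for an absolute constant $C_0\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\ee(x):=\exp(2\pi\mathrm{i}x)$, and $\omega(\tau):=\sum_i\tau_i\omega_i$ for $\tau\in\RR^N$. Fix a non-zero real even Schwartz function $\psi_0$ on $\RR$ whose Fourier transform is supported in $[-1,1]$. Let $\psi(u)$ be the multiple of $\prod_{j\le k}\psi_0(\eta u_j/10)$ with $\int\psi^2=1$. Its Fourier transform $\phi$ is real and even, and is supported in the ball of radius $R:=\eta\sqrt k/10$. The characteristic function of the density $\psi^2$ is
\[
\Phi(\xi)=\int\phi(\xi')\,\phi(\xi'+\xi)\,d\xi' ,
\]
which vanishes for $|\xi|>2R$.

Separation enters through the following fact. Let $m\in(\frac14\ZZ)^N$ and $B\subset[N]$ satisfy $|B\cup\supp m|\le12r$. Then
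\begin{equation}\label{eq:sep}
\dist\big(\omega(m),\ \spn(\omega_j:j\in B)\big)\le2R\quad\Longrightarrow\quad\supp m\subset B .
\end{equation}
Indeed, an index $i\in\supp m\setminus B$ would make the distance at least $|m_i|\eta\sqrt k\ge\eta\sqrt k/4>2R$.

[Construction]: For $|A|\le4r$, the vectors $(\omega_i)_{i\in A}$ are linearly independent. So for $u\sim\psi^2$, the vector $(\langle\omega_i,u\rangle)_{i\in A}$ has a Schwartz density $h_A\ge0$. Give each point $\ell\in\prod_{i\in A}(b_i+4\ZZ)$ the mass $\Lambda_A(\ell):=4^{|A|}h_A(\ell)$.

Let $\cM$ be the set of $m\in(\frac14\ZZ)^N$ with at most $4r$ non-zero entries. For $\tau$ supported in $A$, we claim that
\begin{equation}\label{eq:poisson}
\int\ee(\langle\tau,\ell\rangle)\,d\Lambda_A=\sum_{m\in\cM}\ee(-\langle m,b\rangle)\,\Phi\big(\omega(\tau)+\omega(m)\big).
\end{equation}
Poisson summation gives this with the sum restricted to $\supp m\subset A$. The other terms vanish by \eqref{eq:sep}.

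[Properties (a) and (c)]: The right side of \eqref{eq:poisson} does not depend on $A$, which proves (a). For $\tau$ near zero only $m=0$ contributes, because $|\omega(m)|\ge\eta\sqrt k/4>2R$ for all other $m\in\cM$. Hence $\Lambda_A$ has total mass one, and has the same moments as $h_A$. Under $\psi^2$, the coordinates of $u$ are independent copies of a fixed symmetric variable, scaled by $10/\eta$. This gives (c).

[Property (b)]: Trigonometric polynomials are dense in $L^2(\Lambda_A)$. By (a) and the Cauchy-Schwarz inequality, it suffices to prove the Hermitian version of (b) for $f_j=a_j\ee(\langle\tau_j,\ell\rangle)$, where $a_j\in\mathbb{C}$ and $|\supp\tau_j|\le2r$. Put $F(\xi):=\sum_ja_j\phi(\xi-\omega(\tau_j))$. By \eqref{eq:poisson}, the quantity in question is
\[
I:=\sum_{m\in\cM}\ee(-\langle m,b\rangle)\int F(\xi)\,\overline{F(\xi+\omega(m))}\,d\xi .
\]

The function $F$ is supported in the union $U$ of the closed $R$-balls around the points $\omega(\tau_j)$. For $\xi\in U$ let $\cM(\xi):=\{m\in\cM:\xi+\omega(m)\in U\}$. These sets contain $0$. They lie in a common finite set, since $|\omega(m)|\ge\eta\sqrt k\,\|m\|_\infty$ on $\cM$.

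If $m,m'\in\cM(\xi)$, then $\omega(m'-m)$ is within $2R$ of some $\omega(\tau_j-\tau_l)$. By \eqref{eq:sep}, the support of $m'-m$ lies in that of $\tau_j-\tau_l$, so $m'-m\in\cM$. Thus $\cM(\xi)-m\subset\cM(\xi+\omega(m))$. The same argument at $\xi+\omega(m)$, with $-m$, gives the reverse inclusion. So
\begin{equation}\label{eq:classes}
\cM(\xi+\omega(m))=\cM(\xi)-m\qquad\text{for all }m\in\cM(\xi).
\end{equation}
We claim that
\[
I=\int_U\frac1{|\cM(\xi)|}\,\Big|\sum_{m\in\cM(\xi)}\ee(\langle m,b\rangle)\,F(\xi+\omega(m))\Big|^2d\xi .
\]
Expand the square as a sum over $m,m'\in\cM(\xi)$, and substitute $\xi'=\xi+\omega(m)$ and $m''=m'-m$. By \eqref{eq:classes}, the new range is $\xi'\in U$ and $-m,m''\in\cM(\xi')$, and $|\cM(\xi)|=|\cM(\xi')|$. The summand becomes $\ee(-\langle m'',b\rangle)F(\xi')\overline{F(\xi'+\omega(m''))}/|\cM(\xi')|$. It does not depend on $m$, so the sum over $m$ cancels the denominator. This proves the claim, and hence $I\ge0$.
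\end{proof}

\section{Evaluating the Hierarchy}\label{sec:decouple}

Let $\cZ$ be a finite set with a map $z$ into a Euclidean space. For $\nu\in\cP(\cZ)$ and $1\le r\le\infty$, define
\[
\cE^{(r)}(\nu):=\inf_{\bP\in\Pi_r(\mu_2,\nu)}\int\sigma_1\sigma_2\,|z_1-z_2|^2\,d\bP,\qquad z_j:=z(y_j).
\]
For $p=q=2$ and the template $\bbX_2$, this is the part of the objective that depends on $\bP$. We evaluate it on a family of measures $\nu_\beta$, and then transfer the answer to all exponents.

\subsection{The instances}

Let $L$ be a positive multiple of four, and let $\Theta:=\{\theta\in\ZZ+\frac12:|\theta|<L\}$. For a scalar $\beta\in[-1,1]$, define a probability measure on $\Theta$ and a function on $\RR$ by
\[
\rho_\beta(\theta):=\frac{1-\beta\sgn\cos(\pi\theta/2)}{2L},\qquad
g_\beta(\ell):=2L\int|\ell-\theta|\,d\rho_\beta(\theta)-\ell^2 .
\]

\begin{lemma}\label{lem:block}
One has $g_\beta\le L^2-\beta+|\beta|$ on $\RR$. For even integers $\ell\in[-L,L]$, one has $g_\beta(\ell)=L^2-\beta+(-1)^{\ell/2}\beta$. For $|\ell|\ge L$, one has $g_\beta(\ell)=L^2-(|\ell|-L)^2$.
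\end{lemma}

\begin{proof}
The measure $\rho_\beta$ is symmetric, so $g_\beta$ is even and the last formula holds. The weights $2L\rho_\beta$ at $\frac12,\frac32,\frac52,\frac72$ are $1-\beta,\,1+\beta,\,1+\beta,\,1-\beta$, and they repeat with period four. Hence $g_\beta(0)=L^2$. For $\ell>0$ outside $\Theta$ we have $g_\beta'(\ell)=4L\rho_\beta((0,\ell))-2\ell$. It follows that $g_\beta$ is $4$-periodic on $[0,L]$ and symmetric about $2$ on $[0,4]$. On $[0,\frac12]$, $[\frac12,\frac32]$ and $[\frac32,2]$, the function $g_\beta-L^2$ equals, respectively,
\[
-\ell^2,\qquad\beta^2-\beta-(\ell-1+\beta)^2,\qquad-2\beta-(\ell-2)^2 .
\]
Each of these is at most $|\beta|-\beta$.
\end{proof}

Fix $k\ge2$ and an accuracy $\eps\in(0,1]$, and put
\[
w:=\frac{\eps}{kL^2},\qquad\gamma:=\frac{2w^2}{kL^2}=\frac{2\eps^2}{k^3L^6},\qquad\text{so that}\quad2w^3=\gamma\eps .
\]
Let $\omega_1,\dots,\omega_N\in\RR^k$ satisfy
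\begin{equation}\label{eq:frame}
\frac1N\sum_i\omega_i\omega_i^\top=I_k,\qquad\big|\,|\omega_i|^2/k-1\big|\le w^2\quad\text{for all }i .
\end{equation}
The $N\times N$ matrix $G_{ij}:=\langle\omega_i,\omega_j\rangle/N$ is then an orthogonal projection.

The set $\cZ$ consists of two \emph{poles} $y_\pm$, and a \emph{belt} of points $(i,\theta,\chi)\in[N]\times\Theta\times\{\pm1\}$. The belt points with a given $i$ form a \emph{block}. We place these points close to the unit sphere of $\RR^k\times\RR$:
\[
z(y_\pm):=(0,\pm1),\qquad z(i,\theta,\chi):=\chi\Big(\frac{\omega_i}{\sqrt k},\ -\frac{w\,\theta}{(1-w)kL}\Big).
\]
For $\beta\in[-1,1]^N$, the measure $\nu_\beta$ is
\[
\nu_\beta(y_+):=\frac23-\frac w2,\qquad\nu_\beta(y_-):=\frac13-\frac w2,\qquad\nu_\beta(i,\theta,\chi):=\frac{w}{2N}\,\rho_{\beta_i}(\theta).
\]
Neither the points nor the total mass of a block depend on $\beta$. Finally, put
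\[
\|\beta\|:=\frac1N\sum_i|\beta_i|,\qquad\cE_0(\beta):=\frac29-2(1-w)^2-\gamma L^2+\frac\gamma N\sum_i\beta_i .
\]

\begin{theorem}[Decoupling]\label{thm:decouple}
The following hold for every $\beta\in[-1,1]^N$.
\begin{enumerate}
\item[(a)] $\cE^{(1)}(\nu_\beta)\ge\cE_0(\beta)-\gamma\|\beta\|-\gamma\eps$.
\item[(b)] If the $\omega_i$ are $(r,\eta)$-separated and $L^2\ge C_0k^2/(\eta^4\eps)$, then $\cE^{(r)}(\nu_\beta)\le\cE_0(\beta)-\gamma\|\beta\|+2\gamma\eps$.
\item[(c)] If $u\in\RR^k$ and every $\ell_i:=\langle\omega_i,u\rangle$ is an even integer in $[-L,L]$, then
\[
\cE^{(\infty)}(\nu_\beta)\le\cE_0(\beta)-\frac\gamma N\sum_i(-1)^{\ell_i/2}\beta_i+\gamma\eps .
\]
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:decouple}}

On the belt, put $\ts:=\chi\sigma$. For feasible $\bP$ define
\[
V(\bP):=L^2\,\bbE_\bP\big[\ts_1\ts_2\langle\omega_{i_1},\omega_{i_2}\rangle\mid y_1,y_2\in\text{belt}\big]-2L\,\bbE_\bP\big[\ts_1\theta_1\mid y_1\in\text{belt}\big].
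\]
The first step removes the poles.

\begin{lemma}\label{lem:poles}
For every feasible $\bP$,
\[
\int\sigma_1\sigma_2|z_1-z_2|^2\,d\bP\ \ge\ \tfrac29-2(1-w)^2-\gamma V(\bP)-\gamma\eps .
\]
If $\sigma=\pm1$ at $y_\pm$ almost surely, the reverse inequality holds with $+\gamma\eps$ in place of $-\gamma\eps$.
\end{lemma}

\begin{proof}
The mean of $\sigma$ is $1/3$. By (Mar), the left side equals
\[
\tfrac23\int\sigma_1|z_1|^2\,d\bP-2\int\sigma_1\sigma_2\langle z_1,z_2\rangle\,d\bP .
\]
On the belt, the last coordinate of $z$ has absolute value at most $w$, and so $|\,|z|^2-1|\le2w^2$. The first term is therefore within $\frac43w^3$ of $\frac29$.

Write the last coordinate of $\sigma z$ as $\one_{\rm poles}-W+H$. Here $H$ is supported on the belt, with $|H|\le w$. The function $W$ equals $2$ when $y=y_\pm$ and $\sigma=\mp1$, and is zero otherwise. We may replace $\one_{\rm poles}$ by its mean $1-w$. The last coordinate then contributes
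\[
(1-w)^2+2(1-w)\langle H,1\rangle_\bP+\langle H,H\rangle_\bP-\big\langle W,\ 2(1-w)+2H-W\big\rangle_\bP
\]
to $\int\sigma_1\sigma_2\langle z_1,z_2\rangle\,d\bP$. The second term here, together with the first $k$ coordinates, gives exactly $\frac\gamma2V(\bP)$. The third term lies in $[0,w^4]$.

For the last term, note that $0\le W\le2\cdot\one[\sigma=-1]+2\cdot\one[y=y_-]$ and $H\ge-w\one_{\rm belt}$. By (Mar), $\langle W,W\rangle_\bP\le\frac43\langle W,1\rangle_\bP$ and $\langle W,H\rangle_\bP\ge-w^2\langle W,1\rangle_\bP$. Since $w\le\frac14$, the last pairing is non-negative. It vanishes when $W=0$. The errors add up to at most $\frac43w^3+2w^4\le\gamma\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decouple}]
{[Part (a)]:} Let $\bP\in\Pi_1(\mu_2,\nu_\beta)$. The matrix $S_{ij}:=\bbE_\bP[\ts_1\ts_2\mid i_1=i,\,i_2=j]$ is positive semidefinite. Since $G\preceq I_N$, the first term of $V(\bP)$ satisfies $\frac{L^2}N\tr(GS)\le\frac{L^2}N\tr S$. Hence
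\[
V(\bP)\le\frac1N\sum_iV_i,\qquad V_i:=L^2S_{ii}-2L\,\bbE_\bP[\ts_1\theta_1\mid i_1=i].
\]
We bound each $V_i$ by threshold rounding. For $y$ of positive mass in block $i$, let $m(y):=\bbE_\bP[\ts_1\mid y_1=y]$. By (Mar), this does not change if we also condition on $y_2$. Since $\ts_1\ts_2=1-|\ts_1-\ts_2|$, we get
\[
\bbE_\bP[\ts_1\ts_2\mid y_1=y,\,y_2=y']\le1-|m(y)-m(y')| .
\]
Let $U$ be uniform on $[-1,1]$, and put $s_U(y):=\sgn(m(y)-U)$. Then $\bbE\, s_U(y)=m(y)$, and $\bbE\,s_U(y)s_U(y')$ equals the right side above. With integrals taken against the normalized measure of the block, put $\ell_U:=L\int s_U$. Then
\[
V_i\le\bbE\Big[\ell_U^2-2L\int s_U\,\theta\Big]=\bbE\Big[2L\int s_U\,(\ell_U-\theta)-\ell_U^2\Big]\le\bbE\,g_{\beta_i}(\ell_U)\le L^2-\beta_i+|\beta_i| .
\]
Lemma \ref{lem:poles} now gives (a).

[Part (b), construction]: Put $b_i:=0$ if $\beta_i\ge0$, and $b_i:=2$ otherwise. Take the measures $\Lambda_A$ of Proposition \ref{prop:local}. Draw $y_1,\dots,y_{2r}$ independently from $\nu_\beta$. Let $A$ be the set of blocks that they meet, and draw $(\ell_i)_{i\in A}\sim\Lambda_A$. Label the drawn points by
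\begin{equation}\label{eq:label}
\sigma(y_\pm):=\pm1,\qquad\sigma(i,\theta,\chi):=\chi\sgn(\ell_i-\theta).
\end{equation}
Let $\bP$ be the law of the labelled points. It clearly satisfies (Sym).

[(Mar)]: By Proposition \ref{prop:local}(a), the point $y_1$ is independent of $(\zeta_2,\dots,\zeta_{2r})$. If $y_1$ is in the belt, then flipping $\chi_1$ flips $\sigma_1$ and changes nothing else. So, given $(\zeta_2,\dots,\zeta_{2r})$, the probability that $\sigma_1=1$ is $(\frac23-\frac w2)+\frac w2=\frac23$.

[(PSD+)]: Condition on $y_{2t+1},\dots,y_{2r}$. The test function $g$ becomes a non-negative function of at most $2r-2t$ of the $\ell_i$. For $\mathbf y\in\cZ^t$, let $f_{\mathbf y}$ be $\nu_\beta^{\otimes t}(\mathbf y)\sqrt g$ times the value of $f$ at $\mathbf y$ labelled by \eqref{eq:label}. This is a bounded function of at most $2r$ of the $\ell_i$. The conditional integral in (PSD+) is $\sum_{\mathbf y,\mathbf y'}\int f_{\mathbf y}f_{\mathbf y'}\,d\Lambda$, which is non-negative by Proposition \ref{prop:local}(b).

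[Part (b), value]: Write $\tE$ for term-by-term integration against the local measures, and put $X_i:=L\int\sgn(\ell_i-\theta)\,d\rho_{\beta_i}(\theta)$. The first term of $V(\bP)$ is $\frac1N\tE[X^\top GX]$.

By Proposition \ref{prop:local}(c), the matrix $\tE[\ell\ell^\top]$ is a multiple of $G$, so $\tE|\ell-G\ell|^2=0$. By Proposition \ref{prop:local}(b) and the Cauchy-Schwarz inequality, we may therefore replace $G\ell$ by $\ell$ in the expansion of $\tE|G(X-\ell)|^2\ge0$. This gives $\tE[X^\top GX]\ge\tE[2X^\top\ell-|\ell|^2]$, and so
\[
V(\bP)\ge\frac1N\sum_i\tE\Big[2L\int\sgn(\ell_i-\theta)(\ell_i-\theta)\,d\rho_{\beta_i}-\ell_i^2\Big]=\frac1N\sum_i\tE\,g_{\beta_i}(\ell_i).
\]
For $\ell_i\in b_i+4\ZZ$, Lemma \ref{lem:block} gives $g_{\beta_i}(\ell_i)\ge L^2-\beta_i+|\beta_i|-\ell_i^2\one[|\ell_i|>L]$. The last term has expectation at most $\tE\ell_i^4/L^2\le\eps$. Lemma \ref{lem:poles} now gives (b).

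[Part (c)]: Formula \eqref{eq:label} with the given $\ell$ defines a true coupling. Here $G\ell=\ell$, so the same computation gives $V\ge\frac1N\sum_ig_{\beta_i}(\ell_i)$. We conclude by Lemmas \ref{lem:block} and \ref{lem:poles}.
\end{proof}

\subsection{General exponents}

The next lemma encodes $\cE^{(r)}$ in the distances between two small clusters. The clusters have diameter $\lambda$, and the signal is of first order in $\lambda$ for all $p$ and $q$.

\begin{lemma}\label{lem:transfer}
There are $\kappa,\lambda_0>0$, depending only on $p,q$, with the following property. Suppose that $|z|\le2$ on $\cZ$, that $M\ge1$ is an integer, and that $0<\lambda\le\lambda_0$. Then $\cY:=\{\pm1\}\times[M]\times\cZ$ carries a metric in which each of the two sides $\{b\}\times[M]\times\cZ$ has diameter at most $\lambda$, and
\[
\Big|\gw^{(r)}\big(\bbX_4,(\cY,d_\cY,\tilde\nu)\big)-\iint h\,d\nu\,d\nu-\frac{\kappa\lambda}2\,\cE^{(r)}(\nu)\Big|\le\frac{pq\lambda}M
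\]
for all $\nu\in\cP(\cZ)$ and $1\le r\le\infty$. Here $\tilde\nu$ is the product of $\nu$ with the uniform measures. The function $h$ on $\cZ^2$ does not depend on $\nu$ or $r$, and its oscillation is at most $pq\lambda$.
\end{lemma}

\begin{proof}
{[The metric]:} Fix a rational $D\in(\frac34,1)$ with $D^q<2(\frac34)^q$. Put
\[
\Delta_\pm(t):=\tfrac12\big(\varphi(\tfrac34,t)\pm\varphi(1,t)\big).
\]
On $(\frac34,1)$, the derivative of $\Delta_-$ is continuous and positive. So for small $\kappa$ and $\lambda_0$, the equation
\[
\Delta_-(t_{12})=\Delta_-(D)+\kappa\lambda|z_1-z_2|^2
\]
has a unique solution $t_{12}\in[D,D+\lambda]\subset(\frac34,1)$. Let distinct points on the same side be at distance $\lambda$, and let points on opposite sides be at distance $t_{12}$. Any choice of cross distances in $[D,D+\lambda]$ satisfies the triangle inequality.

[A comparison cost]: Let $f(x_1,x_2)$ equal $\varphi(d_\cX(x_1,x_2),\lambda)$ if $a_1=a_2$, and $\varphi(d_\cX(x_1,x_2),D)$ otherwise. Let $b_j$ be the side of $y_j$, and define
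\[
\tilde c:=f(x_1,x_2)+\one[b_1\ne b_2]\big(\Delta_+(t_{12})-\Delta_+(D)\big)+\kappa\lambda\,\one[a_1\ne a_2]\,\sigma_1\sigma_2|z_1-z_2|^2 .
\]
If $a_1a_2=b_1b_2$ and $y_1\ne y_2$, then $c=\tilde c$. When $a_1\ne a_2$, this follows from $c=\Delta_+(t_{12})+\sigma_1\sigma_2\Delta_-(t_{12})$. If $a_1a_2=b_1b_2$ and $y_1=y_2$, then $|c-\tilde c|\le pq\lambda$. This case has probability at most $1/M$ under any feasible law.

If $a_1a_2\ne b_1b_2$, then $c-\tilde c$ is within $O(\lambda)$ of one of the numbers
\[
\varphi(s,D)-\varphi(s,0)\ \ \text{with }s\in\{0,\tfrac14\},\qquad\varphi(s,0)-\varphi(s,D)\ \ \text{with }s\in\{\tfrac34,1\}.
\]
All four are positive by the choice of $D$. So $c\ge\tilde c$ in this case, once $\lambda_0$ is small.

By (Mar), the first two terms of $\tilde c$ integrate to $\iint h\,d\nu\,d\nu$, where $h$ is $\frac12\Delta_+(t_{12})$ plus a constant.

[Lower bound]: Let $\bP$ be feasible. Write $\one[a_1\ne a_2]=\frac12(1-a_1a_2)$. The function $a\sigma$ depends on $x$ alone and has mean zero. Therefore
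\[
\int a_1\sigma_1a_2\sigma_2|z_1-z_2|^2\,d\bP=-2\int\langle a_1\sigma_1z_1,\ a_2\sigma_2z_2\rangle\,d\bP\le0 .
\]
By Lemma \ref{lem:markov}, forgetting $a$, $b$ and the index in $[M]$ gives an element of $\Pi_r(\mu_2,\nu)$. So the last term of $\tilde c$ integrates to at least $\frac{\kappa\lambda}2\cE^{(r)}(\nu)$.

[Upper bound]: Given an element of $\Pi_r(\mu_2,\nu)$, attach independent uniform signs $a_j=b_j$ and independent uniform indices in $[M]$. The result satisfies (Sym) and (Mar). Integrating out the new variables gives (PSD+). Here $a_1a_2=b_1b_2$ always, and the event $a_1\ne a_2$ has probability $\frac12$ and is independent of the old variables. This gives the upper bound.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

It remains to show that $\|\beta\|$ is hard to estimate from samples of $\nu_\beta$.

\begin{lemma}\label{lem:tv}
Let $\pr_0,\pr_1\in\cP([-1,1])$ have the same moments of order less than $t$. Draw $\beta\sim\pr_j^{\otimes N}$, and then draw $n$ samples from $\nu_\beta$. The laws of the samples for $j=0$ and $j=1$ are within total variation distance $N(n/N)^t/t!$.
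\end{lemma}

\begin{proof}
The probability of an outcome is a product of polynomials in the separate $\beta_i$. The degree in $\beta_i$ is at most the number of samples in block $i$. So the two laws agree on the outcomes with fewer than $t$ samples in every block. The remaining outcomes have probability at most $N\binom ntN^{-t}$.
\end{proof}

\begin{lemma}\label{lem:priors}
For even $t\ge4$, there are $\pr_0,\pr_1\in\cP([-1,1])$ with the same moments of order less than $t$, whose first absolute moments differ by at least $2/t^2$.
\end{lemma}

\begin{proof}
Let $\epsilon_1,\dots,\epsilon_t$ be independent uniform signs, and let $S_j:=\epsilon_1+\dots+\epsilon_j$. Take the laws of $S_t/t$ given $\prod_i\epsilon_i=1$ and given $\prod_i\epsilon_i=-1$. The two expectations of a function $f$ differ by $2\,\bbE[f(S_t/t)\prod_i\epsilon_i]$. This vanishes for polynomials of degree less than $t$.

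For $f=|\cdot|$, average over the last two signs. For even $s$ one has $\frac14(|s+2|-2|s|+|s-2|)=\one[s=0]$. The product of the other signs is constant on the event $S_{t-2}=0$. So the difference has absolute value $\frac2t\Pr(S_{t-2}=0)\ge2/t^2$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:euclid}]
The upper bounds follow from Proposition \ref{prop:gw} and Theorem \ref{thm:upper}. For the lower bounds, let $T$ be any functional between $\gw^{(1)}$ and $\gw^{(r)}$.

\emph{Step 1 (The instances):} Let $k$, $\eta$ and $N\ge n$ satisfy the hypotheses of Lemma \ref{lem:frame}; we choose them in Step 3. Put $t:=2\lceil\log_2N\rceil$ and $\eps:=1/(100t^2)$. Let $L$ be the least multiple of four allowed in Theorem \ref{thm:decouple}(b). Then
\begin{equation}\label{eq:gain}
\gamma\eps\ \ge\ C^{-1}\eta^{12}\,k^{-9}\,t^{-12}.
\end{equation}

For Theorem \ref{thm:euclid}, push $\nu_\beta$ forward to $B^{k+1}$ by the map $z/4$. Whether this map is injective does not matter, by Lemma \ref{lem:markov} applied to the map and to its disintegration. For $p=q=2$ and $y_1,y_2\in B^{k+1}$, the cost is
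\[
c=\one[\sigma_1\ne\sigma_2]+|y_1-y_2|^4-|y_1-y_2|^2+\sigma_1\sigma_2|y_1-y_2|^2 .
\]
The integrals of the first three terms are fixed by the marginals. In this case put $\Gamma:=\gamma/16$.

For Theorem \ref{thm:main}, apply Lemma \ref{lem:transfer} with $M:=\lceil2pq/(\kappa\gamma\eps)\rceil$. The space has $|\cY|=2M(4NL+2)$ points. Let $\lambda$ be the largest power of two that is at most $\min\{\lambda_0,|\cY|^{-1/d}\}$. At radii $\delta\ge\lambda$, two balls cover $\cY$. At radii $\delta<\lambda$, we have $|\cY|\le\delta^{-d}$. So $\cY\in\FX_d$. In this case put $\Gamma:=\kappa\lambda\gamma/2$.

Write $T(\beta)$ for the value of $T$ on the instance built from $\nu_\beta$. In both cases Theorem \ref{thm:decouple}(a),(b) gives
\begin{equation}\label{eq:shape}
\big|T(\beta)-Q(\beta)+\Gamma\|\beta\|\big|\le3\Gamma\eps ,
\end{equation}
where $Q$ is a polynomial of degree at most two. It collects $\frac\Gamma\gamma\cE_0(\beta)$ and the terms fixed by the marginals.

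Changing one $\beta_i$ moves mass at most $1/N$, and changes $Q(\beta)$ and $\Gamma\|\beta\|$ by $O(\Gamma/(\gamma N))$. By the Efron-Stein inequality, under any product prior, both $Q(\beta)$ and $Q(\beta)-\Gamma\|\beta\|$ have standard deviation at most
\begin{equation}\label{eq:sd}
C_1\Gamma/(\gamma\sqrt N),\qquad C_1=C_1(p,q).
\end{equation}

\emph{Step 2 (Testing):} Assume that
\begin{equation}\label{eq:size}
\gamma\eps\sqrt N\ge C_1 .
\end{equation}
Take the priors of Lemma \ref{lem:priors}. Let $\bbE_j$ denote expectation when $\beta\sim\pr_j^{\otimes N}$, and put $T_j:=\bbE_j[Q(\beta)-\Gamma\|\beta\|]$. The polynomial $Q$ has the same mean under both priors. So $|T_0-T_1|\ge2\Gamma/t^2=200\,\Gamma\eps$. By \eqref{eq:shape}, \eqref{eq:sd} and \eqref{eq:size}, we have $\bbE_j|T(\beta)-T_j|\le4\Gamma\eps$.

In both cases, the observations are obtained from samples of $\nu_\beta$ by a kernel that does not depend on $\beta$. By Lemma \ref{lem:tv}, their two laws are within total variation $N/t!\le\frac12$. Hence every estimator satisfies
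\[
\bbE_0|\widehat T-T_0|+\bbE_1|\widehat T-T_1|\ge\tfrac12|T_0-T_1|\ge100\,\Gamma\eps .
\]
It follows that the minimax risk is at least $\Gamma\eps$.

\emph{Step 3 (Parameters):} For Theorem \ref{thm:euclid}(iii), take $k:=d-1$ and $\eta:=\frac14N^{-26r/k}$. By \eqref{eq:gain}, $\gamma\eps\ge C_d^{-1}N^{-320r/d}$. Since $320r/d<\frac12$, condition \eqref{eq:size} holds for all $N\ge N_0(d)$. Take the least multiple $N$ of $k$ with $N\ge\max\{n,N_0(d)\}$.

For the other two lower bounds, take a large constant $C_2=C_2(p,q)$, and put
\[
J:=\lceil\log_2n+C_2\log_2(2r)\rceil,\qquad k:=52rJ,\qquad N:=k2^J,\qquad\eta:=\tfrac18 .
\]
For large $C_2$ we have $k\le2^J$, so $N^{26r/k}\le2$ and Lemma \ref{lem:frame} applies. The quantities $L$, $M$ and $1/(\gamma\eps)$ are bounded by a fixed polynomial in $rJ$. So \eqref{eq:size} also holds for large $C_2$. These quantities and $N/n$ are then at most $C(r\log n)^C$.

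In the Euclidean case, this gives $\Gamma\eps\ge C^{-1}(r\log n)^{-C}$ in dimension $k+1\le Cr\log(rn)$, which proves Theorem \ref{thm:euclid}(ii). In the other case $|\cY|\le Cn(r\log n)^C$. Hence $\Gamma\eps=\frac\kappa2\lambda\gamma\eps\ge C^{-1}n^{-1/d}(r\log n)^{-C}$, which proves Theorem \ref{thm:main}.
\end{proof}

{\bf A single space for all sample sizes.} For fixed $r$, one member of $\FX_d$ witnesses the lower bound of Theorem \ref{thm:main} for all $n$. For each scale $\lambda$ that occurs above, keep the space built for the largest $n$ with that scale. Take the disjoint union, and add one point of scale zero on each side. Put points of different scales $\lambda,\lambda'$ at distance $\max\{\lambda,\lambda'\}$ if they are on the same side. Set all remaining distances to $D$. The result is a compact metric space, covered by $2+\sum_{\lambda>\delta}\lambda^{-d}\le(2/\delta)^d$ balls of radius $\delta$. The bound carries over because the risk is non-increasing in $n$.

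\section{Beyond the Moment-SOS Hierarchy}\label{sec:beyond}

We now prove Theorem \ref{thm:xor}. We let XOR equations play the role of the congruences in Section \ref{sec:lattice}. A functional that is easy to estimate must behave on a random system as it does when $\beta\approx0$. Since it is also a lower bound on $\gw$, its value then certifies that the system has no good assignment.

\begin{proof}[Proof of Theorem \ref{thm:xor}]
By decreasing $d$ slightly, we may take it to be rational. Choose an even $t\ge4$ with $\alpha(1-2/t)>1/d$. Then choose an integer $K\ge7$ with $K\big(\alpha(1-2/t)-1/d\big)>5$. Fix $s$ and a rational $\varrho\in(0,1)$, and put $N:=k^K$. Asymptotic notation refers to $k\to\infty$.

[The priors]: Let $\mathsf u$ be uniform on a symmetric set of $t$ rational points in $[-1,1]$. For a small rational $\beta_*>0$, put $\eps:=\varrho\beta_*/5$ and
\[
\pr_1:=\tfrac{1-\eps}2\,(\delta_{\beta_*}+\delta_{-\beta_*})+\eps\,\mathsf u,\qquad\pr_0:=(1-\eps)\,\delta_0+\eps\,\mathsf u' .
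\]
Here $\mathsf u'$ is supported on the same $t$ points, and is chosen so that the moments of order less than $t$ agree. This prescribes moments for $\mathsf u'$ within $\beta_*^2/\eps=5\beta_*/\varrho$ of those of $\mathsf u$. The Vandermonde matrix is invertible, so $\mathsf u'$ is a probability measure once $\beta_*$ is small.

[The space]: Given the system, put $\Sigma:=\frac1N\sum_iv_iv_i^\top$, $\omega_i:=\Sigma^{-1/2}v_i$ and $L:=4s$. The algorithm checks that $\Sigma$ is invertible and that \eqref{eq:frame} holds. If not, it outputs $1$.

The check passes with probability $1-o(1)$. Indeed, $\bar\Sigma:=\bbE\,\Sigma\succeq I_k/k$, and $v_i^\top\bar\Sigma^{-1}v_i=k$ by symmetry. Also $\bbE\|\Sigma-\bar\Sigma\|_F^2\le s^2/N$. So $\max_i|\,|\omega_i|^2/k-1|$ is $O(k/\sqrt N)=o(k^{-2})$ in probability, while $w^2$ is of order $k^{-2}$.

Build $\cY\in\FX_d$, $\Gamma$ and $Q$ from these vectors and these values of $L,\eps$, as in Step 1 of Section \ref{sec:lower}. Both $1/\gamma$ and $M$ are $O(k^3)$, so $|\cY|=O(k^3N)$ and $\Gamma\ge C^{-1}k^{-5}N^{-1/d}$. The numbers $|z_1-z_2|^2$ are rational. We round the cross distances to rationals in $[D,D+\lambda]$, so that $\gw^{(1)}$ and $\gw$ change by at most $\Gamma\eps$. All of this takes polynomial time. The space depends only on the $v_i$.

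[The certificate]: Put $S(\beta):=(Q(\beta)-T(\beta))/\Gamma$. For $\xi\in\{0,1\}^k$, the vector $u:=2\Sigma^{1/2}\xi$ has $\langle\omega_i,u\rangle=2\langle v_i,\xi\rangle\in[0,L]$. We apply Theorem \ref{thm:decouple}(c) and (a), Lemma \ref{lem:transfer}, and the inequalities $\gw^{(1)}\le T\le\gw$. For all $\beta$ and $\xi$, they give
\begin{equation}\label{eq:score}
\frac1N\sum_i(-1)^{\langle v_i,\xi\rangle}\beta_i-3\eps\ \le\ S(\beta)\ \le\ \|\beta\|+3\eps .
\end{equation}
The algorithm draws the magnitudes $|\beta_i|$ independently according to $\pr_1$, and sets $\beta_i:=(-1)^{b_i}|\beta_i|$. It computes a number $S'\in[S(\beta),S(\beta)+\eps]$, and outputs
\[
\frac12+\frac1{2\beta_*}\Big(S'+3\eps+\frac1N\sum_i\big||\beta_i|-\beta_*\big|\Big).
\]
By the left inequality in \eqref{eq:score}, this always bounds the satisfiable fraction from above.

[Random systems]: Condition on vectors $v_i$ that pass the check. The $b_i$ are uniform and $\pr_1$ is symmetric, so $\beta\sim\pr_1^{\otimes N}$. Put $n:=\lfloor N^{1-2/t}\rfloor$. By assumption there is an estimator $\widehat T$ on $\cY$ with risk $O(n^{-\alpha})$, and this is $o(\Gamma)$ by the choice of $K$. The estimator is used only in the analysis.

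Let $Q_0$ be the common mean of $Q$ under the two priors, and put $\widehat S:=(Q_0-\widehat T)/\Gamma$. By \eqref{eq:sd}, $\widehat S-S(\beta)\to0$ in probability under both priors. Under $\pr_0$, the right inequality in \eqref{eq:score} gives $\widehat S\le4\eps+o(1)$ with probability $1-o(1)$. By Lemma \ref{lem:tv}, the two laws of $\widehat S$ are within total variation $1/N$. So $S(\beta)\le4\eps+o(1)$ with probability $1-o(1)$ under $\pr_1$ as well.

Finally, $\frac1N\sum_i||\beta_i|-\beta_*|\le\eps+o(1)$ with probability $1-o(1)$. The output is then at most $\frac12+10\eps/(2\beta_*)=\frac12+\varrho$.
\end{proof}

\section{Concluding Remarks}

We determined, up to logarithmic factors, the minimax rate of every fixed level of the moment-SOS hierarchy for GW over spaces of covering dimension $d>2$. The rate is governed by the more complex space, even when the other space has four points.

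The proof also locates the cause. Part (a) of Theorem \ref{thm:decouple} uses the non-negativity of $\bP$ on pairs of points in the same block. These pairs make up less than a fraction $1/N$ of all pairs, so they hardly affect the objective, and a sample contains few of them. Through positive semidefiniteness, they nevertheless determine the optimal value. This bears on the question in \cite{TNS25} of whether (PSD+) is the right continuous extension. The first level is already responsible for the loss of adaptivity. By Theorem \ref{thm:xor}, tractable strengthenings of it are unlikely to restore adaptivity.

\subsection{Future directions}

{\bf The exponent in a fixed Euclidean space.} Theorem \ref{thm:euclid}(iii) shows that the exponent is of order $1/d$ at each fixed level. It does not determine the constant, and it gives no lower bound in low dimension. Is the rate $n^{-2/d}$ sharp for some finite template, or does the exponent improve with $r$?

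{\bf Adaptive relaxations.} Theorem \ref{thm:xor} leaves room for relaxations that do not dominate the first level. One might, for example, impose non-negativity only against smooth test functions, in the spirit of the slack used in \cite{BHHS11}. Is there a convergent and tractable hierarchy that adapts to the simpler space and still satisfies the triangle inequality?

\begin{thebibliography}{CRLVP20}
\small

\bibitem[AOW15]{AOW15} S. R. Allen, R. O'Donnell and D. Witmer. How to refute a random CSP. \emph{FOCS}, 2015.

\bibitem[BHHS11]{BHHS11} B. Barak, M. Hardt, T. Holenstein and D. Steurer. Subsampling mathematical relaxations and average-case complexity. \emph{SODA}, 2011. arXiv:0911.5526.

\bibitem[BL14]{BL14} E. Boissard and T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 50, 2014.

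\bibitem[CL11]{CL11} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.

\bibitem[CNKS24]{CNKS24} J. Chen, B. T. Nguyen, S. H. Koh and Y. S. Soh. Semidefinite relaxations of the Gromov-Wasserstein distance. \emph{NeurIPS}, 2024. arXiv:2312.14572.

\bibitem[CRLVP20]{CRLVP20} L. Chizat, P. Roussillon, F. L\'eger, F.-X. Vialard and G. Peyr\'e. Faster Wasserstein distance estimation with the Sinkhorn divergence. \emph{NeurIPS}, 2020.

\bibitem[Dan16]{Dan16} A. Daniely. Complexity theoretic limitations on learning halfspaces. \emph{STOC}, 2016.

\bibitem[Gri01]{Gri01} D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. \emph{Theoret. Comput. Sci.}, 259, 2001.

\bibitem[GRST17]{GRST17} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273, 2017.

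\bibitem[HSM24]{HSM24} S. Hundrieser, T. Staudt and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 60, 2024.

\bibitem[KW26]{KW26} K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

\bibitem[LNS99]{LNS99} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem[LOW26a]{LOW26a} P. K. Leung, R. Okada and S. L.-H. Wong. Sample complexity for the 2-Gromov-Wasserstein distance. arXiv:2607.27514, 2026.

\bibitem[LOW26b]{LOW26b} P. K. Leung, R. Okada and S. L.-H. Wong. The rate of convergence of empirical $(p,q)$-Gromov-Wasserstein distances. arXiv:2611.26499, 2026.

\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

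\bibitem[M\'em11]{Mem11} F. M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11, 2011.

\bibitem[NR22]{NR22} J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.

\bibitem[Pal26]{Pal26} V. Paliy. Empirical convergence of even-order Gromov-Wasserstein functionals. arXiv:2605.11108, 2026.

\bibitem[Sch08]{Sch08} G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.

\bibitem[Stu23]{Stu23} K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. \emph{Mem. Amer. Math. Soc.}, 290, 2023.

\bibitem[TNS25a]{TNS25a} H. A. Tran, B. T. Nguyen and Y. S. Soh. Sum-of-squares hierarchy for the Gromov-Wasserstein problem. arXiv preprint, 2025.

\bibitem[TNS25b]{TNS25} H. A. Tran, B. T. Nguyen and Y. S. Soh. Moment sum-of-squares hierarchy for Gromov Wasserstein: continuous extensions and sample complexity. arXiv preprint, April 2025.

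\bibitem[VW96]{VW96} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[WB19]{WB19} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\end{thebibliography}

\end{document}
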